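# Non-Recursive Datalog Provenance: A Circuit Dichotomy for Naturally Ordered Semirings and an Order-Based Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the Datalog provenance semantics compared by Bourgaux, Bourhis, Peterfreund and Thomazo, only the sum over non-recursive derivation trees has all fifteen properties they study. They showed that its circuits over formal power series cannot be built in polynomial time unless P = NP, and asked about other non-absorptive semirings. We answer this question in their model: fixed programs, and circuits whose only constants are 0 and 1. Over a naturally ordered commutative semiring, all programs have polynomial-size circuits exactly when the semiring is absorptive, or satisfies $2+x=2$ and $x^{r+1}=x$ for some $r\ge1$. Otherwise reachability unconditionally needs size $2^{|D|^{\Omega(1)}}$, and over formal power series its complexity is $2^{\Theta(|D|)}$. The criterion extends to all commutative semirings if $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. We also give a semantics with all fifteen properties and polynomial-time constructible circuits over every commutative semiring. It depends on a fixed order on facts and counts trees with multiplicities. A variant without multiplicities has quasi-polynomial circuits.

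## 1 Introduction

Datalog serves both as a recursive query language and as a language for ontologies. In either role, semiring provenance (Green, Karvounarakis, and Tannen 2007) describes how an answer depends on the data: annotations are multiplied within a derivation tree and added across trees.

This sum may be infinite. Bourgaux et al. (2022) therefore compared several alternative semantics against fifteen properties. The only one with all of them is $\mathcal P^{\rm NRT}$, which keeps the trees in which no fact is derived from itself. They proved that, unless P = NP, circuits for $\mathcal P^{\rm NRT}$ over $\mathbb N^\infty[[X]]$ cannot be built in polynomial time. They left open the case of less expressive, non-absorptive provenance semirings.

Over absorptive semirings, polynomial circuits are due to Deutch et al. (2014), and Fan, Koutris, and Roy (2025) study their depth. Over $p$-stable semirings, the sum of all trees converges (Abo Khamis et al. 2022), and does so in linearly many rounds (Frisk et al. 2026), but it generally differs from $\mathcal P^{\rm NRT}$. Calautti et al. (2024a; 2024b) prove NP- and PSPACE-completeness results for a different task, that of recognizing a given explanation. For reachability, $\mathcal P^{\rm NRT}$ is the polynomial of simple paths. Over $\mathbb N$, unconditional bounds of the form $2^{|D|^{\Omega(1)}}$ thus follow from Jerrum and Snir (1982) and Jukna (2015). We know of no earlier classification of the semirings.

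In this paper we give such a classification (Theorem 1). It is unconditional for naturally ordered semirings, and assumes $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ for the others. Absorption turns out not to be the boundary. There is exactly one further tractable family, which contains the semiring that counts "none, one, or many". Counting one step further already requires size $2^{\Omega(|D|)}$.

We then show that the fifteen properties do not themselves force intractability (Theorem 2). Given a fixed order on facts, a suitably weighted sum of derivation trees has all of them and has polynomial circuits. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Datalog

A program $\Sigma$ is a finite set of rules, each with a nonempty body and a single head atom. A database $D$ is a finite set of facts, which may use head predicates. An *instance* $\beta_1\dots\beta_m\Rightarrow\beta$ is a rule with an assignment of constants to its variables. It has one fact $\beta_i$ for each body atom.

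Let $I$ be the set of facts entailed by $\Sigma$ and $D$, and let $N=|I|$. Sums over instances range over those with body in $I$. For fixed $\Sigma$, the set $I$ and these instances are computable in polynomial time.

A *derivation tree* of $\beta$ is either a leaf $\beta\in D$, or an instance $\beta_1\dots\beta_m\Rightarrow\beta$ with a derivation tree for each $\beta_i$. Its *height* is the number of nodes on a longest branch. It is *non-recursive* if no branch contains a fact twice, in which case its height is at most $N$. Every tree can be *shortened* to a non-recursive one, by repeatedly replacing the subtree at a node with the subtree at a descendant carrying the same fact.

### 2.2 Annotated Databases

All semirings are commutative, with $0\ne1$, and $2$ denotes $1+1$. Write $a\sqsubseteq b$ if $a+c=b$ for some $c$. A semiring is *naturally ordered* if $\sqsubseteq$ is antisymmetric, *idempotent* if $2=1$, and *absorptive* if $1+x=1$ for all $x$. Idempotent semirings and $\omega$-continuous semirings are naturally ordered. We write $\mathbb N_{\le k}$ for $\{0,\dots,k\}$ with both operations truncated at $k$.

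An annotation is a map $\lambda:D\to\mathbb K$, where the value 0 means that the fact is absent. Take variables $X=\{x_\beta:\beta\in D\}$, and put $x_\beta=0$ for $\beta\notin D$. The monomial $\Lambda(\tau)$ of a tree $\tau$ is the product of the variables at its leaves. Shortening a tree replaces its monomial by a divisor.

The semantics $\mathcal P^{\rm NRT}$ of a fact $\alpha$ is the value at $\lambda$ of $\sum_\tau\Lambda(\tau)$, where $\tau$ ranges over the non-recursive trees of $\alpha$. Over $\omega$-continuous semirings, $\mathcal P^{\rm AT}$ is the corresponding sum over all trees. The sum over trees of height at most $j$ is given by

$$Y_0(\beta)=0,\qquad Y_{j+1}(\beta)=x_\beta+\sum_{\beta_1\dots\beta_m\Rightarrow\beta}\ \prod_i Y_j(\beta_i).$$

### 2.3 Provenance Circuits

A circuit has inputs in $X\cup\{0,1\}$ and binary $+$ and $\times$ gates. It *produces* a polynomial $F\in\mathbb N[X]$. Following Fan, Koutris, and Roy (2025), it *computes* a polynomial $F'$ over $\mathbb K$ if $F$ and $F'$ define the same function on $\mathbb K$. It then also computes $F'$ over every subsemiring and homomorphic image of $\mathbb K$.

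The *support* of a monomial is the set of facts whose variables occur in it. For $S\subseteq D$, the polynomial $F|_S$ is obtained by setting the variables outside $S$ to 0. We write $\|F\|\in\mathbb N$ for the sum of the coefficients of $F$.

## 3 Circuits for the Non-Recursive Tree Semantics

**Definition 1.** A semiring is *one-or-many* if, for some $r\ge1$, all its elements satisfy $2+x=2$ and $x^{r+1}=x$.

Let $\Sigma_{\rm reach}$ consist of the rule $R(x)\wedge E(x,y)\to R(y)$.

**Theorem 1.** *Let $\mathbb K$ be a commutative semiring.*

*(a) If $\mathbb K$ is absorptive or one-or-many, then for every fixed program, a circuit computing $\mathcal P^{\rm NRT}$ over $\mathbb K$ can be built in polynomial time.*

*(b) If $\mathbb K$ is naturally ordered and of neither kind, then for $\Sigma_{\rm reach}$ such circuits need size $2^{\Omega(|D|^{1/11})}$ on a family of arbitrarily large databases. If moreover $2\neq1$ and no identity $x^{r+1}=x$ with $r\geq 1$ holds in $\mathbb K$, they need size $2^{\Omega(|D|)}$.*

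*(c) If $\mathbb K$ is not naturally ordered, then a fixed program with two rules has no such circuits of polynomial size, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

The second bound in (b) is optimal for $\Sigma_{\rm reach}$, since dynamic programming over sets of visited vertices gives size $2^{O(|D|)}$. The assumption in (c) is necessary for $\mathbb K=\mathbb Z/2$ (Proposition 4).

### 3.1 Tractable Cases

The absorptive case is known. The one-or-many case needs a different algorithm.

**Example 1.** The semiring $\mathbb N_{\le2}$ is one-or-many and not absorptive. Let $\Sigma=\{A\to B,\ B\to A\}$ and $D=\{A\}$, with $\lambda(A)=1$. Then $\mathcal P^{\rm NRT}$ gives $A$ the value 1, whereas naive evaluation converges to 2.

The obvious recursion for $\mathcal P^{\rm NRT}$ remembers the whole set of ancestors of a node. Ours remembers one forbidden fact, and evaluates further copies of each subgoal with its parent forbidden. For $\beta\in I$ and $\gamma\in I\cup\{\bot\}$, set $T_0(\gamma,\beta)=0$ and $T_k(\beta,\beta)=0$. For $\gamma\neq\beta$, set

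$$T_{k+1}(\gamma,\beta)=x_\beta+\sum_{\beta_1\dots\beta_m\Rightarrow\beta}\ \prod_{i=1}^m T_k(\gamma,\beta_i)\,T_k(\beta,\beta_i)^r. \tag{1}$$

In Example 1, the factor $T_k(A,B)=0$ removes the unwanted derivations.

**Proposition 1.** *Over every semiring satisfying $2+x=2$ and $x^{r+1}=x$, the polynomial $T_N(\bot,\alpha)$ evaluates to the $\mathcal P^{\rm NRT}$-provenance of $\alpha\in I$.*

### 3.2 Intractable Cases

A directed graph $G$ with distinguished vertices $s,t$ gives a database consisting of $R(s)$ and the edges of $G$. After setting $x_{R(s)}=1$, the non-recursive provenance of $R(t)$ under $\Sigma_{\rm reach}$ is

$$\mathrm{Path}_G=\sum_{\pi\text{ a simple }s\text{–}t\text{ path}}\ \prod_{e\in\pi}x_e .$$

Let $|G|$ be the number of edges. A circuit computing $\mathrm{Path}_G$ over $\mathbb K$ may produce additional monomials, so lower bounds for $\mathrm{Path}_G$ itself do not suffice. Call $F\in\mathbb N[X]$ *faithful* to $G$ if:

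- **(P1)** every monomial of $\mathrm{Path}_G$ occurs in $F$;
- **(P2)** the support of every monomial of $F$ contains a simple $s$–$t$ path, and if it contains only one, it equals that path.

**Proposition 2.** *There are arbitrarily large graphs $G$ for which every circuit producing a faithful polynomial has size $2^{\Omega(|G|)}$.*

The proof is a rectangle argument on expanders, combined with the unique disjointness bound of Kaibel and Weltge (2015). These are established tools for monotone arithmetic circuits; see Chattopadhyay et al. (2021), and Cavalar et al. (2025), who also use unique disjointness.

**Proposition 3.** *There are arbitrarily large graphs $G$ for which every circuit computing $\mathrm{Path}_G$ over an idempotent, non-absorptive semiring has size $2^{\Omega(|G|^{1/11})}$.*

Here we reduce from the monotone complexity of clique, using switches in the manner of Fortune, Hopcroft, and Wyllie (1980). Monotone Boolean lower bounds were applied to Datalog by Afrati, Cosmadakis, and Yannakakis (1991).

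**Proposition 4.** *There is a program with two rules such that, for every prime $p$, polynomial-size circuits for its $\mathcal P^{\rm NRT}$-provenance over $\mathbb Z/p$ imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Conversely, this inclusion gives polynomial-size circuits over $\mathbb Z/2$ for every fixed program.*

### 3.3 Provenance Semirings

For a provenance semiring, one may require correctness only at the annotation $\beta\mapsto x_\beta$. The lower bounds persist for the following semirings (see Green 2009). Recall that $\mathbb B[X]$ forgets coefficients, $\mathrm{Trio}(X)$ forgets exponents, and $\mathrm{Why}(X)$ forgets both.

**Corollary 1.** *For $\Sigma_{\rm reach}$, circuits that evaluate to $\mathcal P^{\rm NRT}$ at the annotation $\beta\mapsto x_\beta$ need worst-case size $2^{\Theta(|D|)}$ in $\mathbb N^\infty[[X]]$, $\mathbb N[X]$ and $\mathbb B[X]$, and $2^{\Omega(|D|^{1/11})}$ in $\mathrm{Trio}(X)$ and $\mathrm{Why}(X)$.*

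The question of Bourgaux et al. thus has a negative answer for these semirings. By Theorem 1(a), it has a positive answer for the free semiring on $X$ subject to the identities $2+x=2$ and $x^2=x$. That semiring maps onto $\mathbb N_{\le2}$, so it is not absorptive.

| Semiring | Worst-case circuit size for $\mathcal P^{\rm NRT}$ |
|---|---|
| Absorptive | polynomial (Deutch et al. 2014) |
| One-or-many, e.g. $\mathbb N_{\le2}$ | polynomial |
| $\mathbb N_{\le k}$ for $k\ge3$, $\mathbb N$, $\mathbb B[X]$, $\mathbb N^\infty[[X]]$ | $2^{\Theta(\lvert D\rvert)}$ for reachability |
| Any other naturally ordered semiring | $2^{\Omega(\lvert D\rvert^{1/11})}$ for reachability |
| Not naturally ordered | superpolynomial if $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ |

*Table 1: Summary of the classification.*

## 4 Order-Based Semantics

### 4.1 Properties

Write $\mathcal P(\alpha)$ for the provenance of $\alpha$. A provenance semantics must vanish on facts that are not entailed. Over positive semirings (those without zero divisors or nontrivial zero sums) with nonzero annotations, it must vanish only on those facts. The fifteen properties of Bourgaux et al. (2022) are as follows.

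- *Algebra Consistency:* on programs encoding unions of conjunctive queries, $\mathcal P$ is relational provenance.
- *Boolean Compatibility:* over $\mathrm{PosBool}(X)$, $\mathcal P(\alpha)$ is true exactly on the subsets of $D$ that entail $\alpha$.
- *Any Semiring* and *Commutation with Homomorphisms*, each also in an $\omega$-continuous version: $\mathcal P$ is defined on all semirings and is preserved by their homomorphisms.
- *Joint and Alternative Use:* adding distinct ground rules $\bigwedge_j\alpha^i_j\to\mathsf{goal}$, with $\mathsf{goal}$ fresh, gives $\mathsf{goal}$ the value $\sum_i\prod_j\mathcal P(\alpha_j^i)$. *Joint Use* is the case of one rule, and *Alternative Use* the case of one-atom bodies.
- *Self* and *Parsimony:* for $\alpha\in D$ we have $\lambda(\alpha)\sqsubseteq\mathcal P(\alpha)$, with equality if $\alpha$ is the head of no instance.
- *Necessary Facts:* $\mathcal P(\alpha)$ is a multiple of the product of the annotations of those facts whose individual removal destroys the entailment.
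- *Non-Usable Facts:* facts occurring in no tree of $\alpha$ do not affect $\mathcal P(\alpha)$.
- *Insertion:* the sum of the values over two disjoint databases is $\sqsubseteq$ the value over their union.
- *Deletion:* removing facts amounts to setting their variables to 0.

### 4.2 Filtering Derivation Trees

Keeping the trees of height at most $N$ is tractable, but violates Deletion because $N$ depends on the database. Instead, each tree will have to justify its height by exhibiting many distinct facts. Judging each tree on its own parallels the filter-based path semantics of Marsault and Meyer (2026). The difficulty is to find a test that a small circuit can perform.

**Definition 2.** A *filter* is a map $f$ from nonempty words of facts to $\mathbb N$ such that:

1. $f(u)\ge1$ if the letters of $u$ are distinct, and $f(u)=1$ if $|u|=1$;
2. if $f(u)>0$ and $u$ has $\delta$ distinct letters, then $|u|\le4\delta^2$.

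The *spine* of a tree is the word of facts on its leftmost longest branch, read from the leaf to the root. A predicate is *recursive* if it lies on a cycle of the dependency graph of $\Sigma$. If the root of $\tau$ has a recursive predicate, its *weight* $\mathrm{wt}(\tau)$ is the value of $f$ on its spine. Otherwise $\mathrm{wt}(\tau)$ is the product of the weights of its immediate subtrees, which is 1 for a leaf. The semantics $\mathcal P^f$ evaluates

$$\sum_{\tau\text{ a tree of }\alpha}\mathrm{wt}(\tau)\,\Lambda(\tau). \tag{2}$$

**Proposition 5.** *For every filter $f$, the sum (2) is a polynomial, and $\mathcal P^f$ is a provenance semantics with all fifteen properties. It satisfies $\mathcal P^{\rm NRT}\sqsubseteq\mathcal P^f$, with equality over absorptive semirings and on programs without recursive predicates.*

**Proposition 6.** *Fix $\Sigma$ and a filter $f$. Suppose that for each $\ell\le4N^2$ we are given a nondeterministic automaton with at most $Q$ states and exactly $f(u)$ accepting runs on each $u\in I^\ell$. Then a circuit producing (2) can be built in time polynomial in $|D|$ and $Q$.*

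### 4.3 Two Filters

Fix a total order on facts that is decidable in polynomial time.

**Monotone subsequences.** Let $\mathrm{ms}(u)$ be the number of sets of $\lceil\sqrt{|u|}\,\rceil$ positions on which $u$ is strictly monotone.

**Median splits.** We define sets $M_d$ of words of length $4^d$. The set $M_0$ contains all single letters. Let $d\ge1$, $q=4^{d-1}$, and $u=u'u''$ with $|u'|=|u''|=2q$.

Say that $u$ *splits* if it contains a letter $\theta$ such that exactly $2q$ positions carry letters $\le\theta$. Such a $\theta$ is unique. Call these positions *low* and the others *high*. The number $a$ of low positions in $u'$ then equals the number of high positions in $u''$. If $a\ge q$, let $u_1$ consist of the first $q$ low letters of $u'$, and $u_2$ of the first $q$ high letters of $u''$. If $a<q$, do the same with low and high exchanged. Put $u\in M_d$ if $u$ splits and $u_1,u_2\in M_{d-1}$. (The halving resembles the cake-cutting protocol of Even and Paz (1984).)

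For an arbitrary word $u$, let $d=\lfloor\log_4|u|\rfloor$. Set $\mathrm{sp}(u)=1$ if the prefix of length $4^d$ lies in $M_d$, and $\mathrm{sp}(u)=0$ otherwise.

**Theorem 2.** *The order-dependent semantics $\mathcal P^{\rm ms}$ and $\mathcal P^{\rm sp}$ have all fifteen properties. They agree with $\mathcal P^{\rm NRT}$ over absorptive semirings and on non-recursive programs. For every fixed program:*

*(a) One circuit computing $\mathcal P^{\rm ms}$ over all commutative semirings can be built in polynomial time. Over idempotent $\omega$-continuous semirings, $\mathcal P^{\rm NRT}\sqsubseteq\mathcal P^{\rm ms}\sqsubseteq\mathcal P^{\rm AT}$.*

*(b) One circuit computing $\mathcal P^{\rm sp}$ over all commutative semirings can be built in time $|D|^{O(\log|D|)}$. All weights are 0 or 1, so $\mathcal P^{\rm NRT}\sqsubseteq\mathcal P^{\rm sp}\sqsubseteq\mathcal P^{\rm AT}$ over every $\omega$-continuous semiring.*

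**Example 2 (Example 1 continued).** The spines of the trees of $A$ are $A$, $ABA$, $ABABA$, and so on. Over $\mathbb N^\infty[[X]]$, the semantics $\mathcal P^{\rm NRT}$, $\mathcal P^{\rm ms}$, $\mathcal P^{\rm sp}$ and $\mathcal P^{\rm AT}$ give $x_A$, $3x_A$, $8x_A$ and $\infty x_A$ respectively.

## 5 Limitations and Conclusion

Over naturally ordered semirings, the tractability of $\mathcal P^{\rm NRT}$ is decided by identities in one variable. Our lower bounds concern circuits whose only constants are 0 and 1, and we have not optimized the exponent $1/11$.

The semantics of Theorem 2 need not be invariant under renaming constants, a requirement that is not among the fifteen properties. We do not know whether a tractable weighted sum of trees can have this invariance as well, or whether Theorem 2(b) can be achieved with polynomial size.

## A Proofs for Section 3

### A.1 One-or-Many Semirings

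Let $\mathbb K$ satisfy $2+x=2$ and $x^{r+1}=x$. For monomials, write $m\approx m'$ if they have the same support and their exponents are congruent modulo $r$. Such monomials define the same function on $\mathbb K$.

**Lemma 1.** *Let $F,F'\in\mathbb N[X]$. Suppose that for every $S$ we have $\min(2,\|F|_S\|)=\min(2,\|F'|_S\|)$, and $F|_S\approx F'|_S$ whenever this number is 1. Then $F$ and $F'$ define the same function on $\mathbb K$.*

*Proof.* Multiplying $2+x=2$ by $y$ gives

$$2y+xy=2y. \tag{3}$$

Applying (3) twice, $2y=2y+2y^2=2y^{r+1}+2y^2=2y^2$. Hence $2m=2x_S$ for every monomial $m$ with support $S$, where $x_S=\prod_{\beta\in S}x_\beta$.

The expansion of $y+z=(y+z)^{r+1}$ contains at least two copies of $y^rz$, so $y+z=2yz+c$ for some $c$. Since $2yz+2yz=2yz$, we obtain

$$y+z=y+z+2yz. \tag{4}$$

Call $S$ *crowded* if $\|F|_S\|\ge2$. In that case $F$ has two terms $m,m'$ with supports inside $S$, possibly two copies of one monomial. By (4), $F=F+2mm'$ on $\mathbb K$. Moreover $2mm'=2x_{S'}$ for some $S'\subseteq S$, and this absorbs $2x_S$ by (3). Thus $F=F+2x_S$.

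Add $2x_S$ to $F$ for every crowded $S$. Each term $m$ with crowded support is then absorbed, because $m+2m=2m$. On $\mathbb K$ this leaves

$$F=\sum_{S\text{ crowded}}2x_S+\sum_{m:\ F|_{\mathrm{supp}(m)}=m}m .$$

By hypothesis, $F'$ has the same crowded sets, and the monomials of its second sum correspond bijectively under $\approx$ to those for $F$. ∎

**Lemma 2.** *If $\beta$ has exactly one non-recursive tree $\tau$ over some database, then the fact at each child of the root of $\tau$ also has exactly one.*

*Proof.* Let $\beta'\neq\beta$ be the fact at such a child. Suppose it has a non-recursive tree $\tau'$ other than its subtree in $\tau$. If $\beta$ does not occur in $\tau'$, substituting $\tau'$ into $\tau$ gives a second non-recursive tree of $\beta$. If $\beta$ occurs in $\tau'$, the subtree at that occurrence is non-recursive and so equals $\tau$. It contains $\beta'$, so $\tau'$ is recursive. Both cases are contradictory. ∎

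*Proof of Proposition 1.* Fix $S\subseteq D$. Throughout, polynomials are restricted to $S$ and trees are over $S$. Let $\nu_k(\gamma,\beta)$ be the number of non-recursive trees of $\beta$ of height at most $k$ that avoid $\gamma$. We prove three claims by induction on $k$. All are immediate if $k=0$ or $\gamma=\beta$.

*(i) $\|T_k(\gamma,\beta)\|\ge\nu_k(\gamma,\beta)$.* The term $x_\beta$ accounts for the leaf. Consider the trees counted by $\nu_{k+1}(\gamma,\beta)$ with a given root instance. Their $i$-th subtree avoids both $\gamma$ and $\beta$, so the number of choices for it is at most

$$\min\{\nu_k(\gamma,\beta_i),\nu_k(\beta,\beta_i)\}\le\nu_k(\gamma,\beta_i)\,\nu_k(\beta,\beta_i)^r .$$

The claim follows from (1).

*(ii) If $T_k(\gamma,\beta)\ne0$, then $\beta$ has a non-recursive tree avoiding $\gamma$.* Take a nonzero summand of (1). It is either $x_\beta$, or its factors $T_k(\gamma,\beta_i)$ supply subtrees avoiding $\gamma$. Shorten the resulting tree.

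*(iii) If $\beta$ has exactly one non-recursive tree $\tau$, then $T_k(\gamma,\beta)$ is 0, or a monomial $\approx\Lambda(\tau)$ with coefficient 1.* If $x_\beta\ne0$, then $\tau$ is a leaf. If the summand of an instance is nonzero, then (ii), applied to the factors $T_k(\beta,\beta_i)$, gives a non-recursive tree of $\beta$ with that root instance. This tree must be $\tau$. So at most one summand is nonzero. If it is $x_\beta$, we are done. Otherwise let $\tau_i$ be the immediate subtrees of $\tau$. By Lemma 2 and induction, the summand is a monomial $\approx\prod_i\Lambda(\tau_i)^{r+1}\approx\Lambda(\tau)$.

Now let $F=T_N(\bot,\alpha)$. If $\alpha$ has no non-recursive tree over $S$, then $F|_S=0$ by (ii). If it has exactly one, say $\tau$, then $F|_S\approx\Lambda(\tau)$ by (i) and (iii). If it has several, then $\|F|_S\|\ge2$ by (i). Lemma 1 completes the proof. ∎

### A.2 Proof of Proposition 2

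We use two published results.

- *Expanders* (see Hoory, Linial, and Wigderson 2006). For some constant $0<h\le3$, there are arbitrarily large 3-regular graphs $H$ on $\{1,\dots,n\}$ in which at least $h\min(|V|,n-|V|)$ edges leave every vertex set $V$.
- *Unique disjointness* (Kaibel and Weltge 2015, proof of their Theorem 1). Let $\mathcal R$ be a set of pairs of disjoint subsets of a $c$-element set. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R$, then $|\mathcal R|\le2^c$.

**The graph.** Let $L=6n$, and let $w\ge3$ be a constant chosen below. Vertex $v$ of $H$ *owns* the indices $6v-5,\dots,6v$. Assign its three odd indices to its three edges. The two indices assigned to one edge are *partners*.

Take layers $Z_0=\{s\}$, $Z_1,\dots,Z_L$ of size $w$, and $Z_{L+1}=\{t\}$. Partners have the same layer, and otherwise the layers are disjoint. The graph $G$ has all edges in $Z_i\times Z_{i+1}$ for $0\le i\le L$, and we say that these have *position* $i$. Positions are unique because layers of even index are not shared. Note that $|G|=\Theta(n)$.

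Let $\Omega$ be the set of tuples $a\in Z_1\times\dots\times Z_L$ whose entries at partners differ. Each describes a simple $s$–$t$ path with one edge at each position.

**Classes.** Let a circuit $C$ produce a faithful polynomial $F$. A *parse tree* is obtained from the unfolding of $C$ by keeping one input of each sum and both inputs of each product. The monomials of $F$ are the nonzero products of the leaves of parse trees.

By (P1), each $a\in\Omega$ has a parse tree yielding its path monomial. Descend from its root, always to a child of largest degree, until the degree is at most $2(L+1)/3$. The degree then exceeds $(L+1)/3$. Let $g$ be the gate reached, and let $U\subseteq\{0,\dots,L\}$ be the set of positions of the variables below that node. Both $U$ and its complement have at least $2n+1$ elements. Put $a$ in the class $\mathcal R_{g,U}$.

For $a,a'$ in one class, their *splice* consists of the edges of $a$ at positions in $U$ and the edges of $a'$ elsewhere. Exchanging parse subtrees at $g$ shows that the splice is the support of a monomial of $F$.

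Fix a class and let $\rho$ be its density in $\Omega$. Let $J$ be the set of indices $1\le i\le L$ such that exactly one of the positions $i-1,i$ lies in $U$. Let $c$ be the number of *crossing pairs*, meaning partners $(i,i')$ with $i-1,i\in U$ and $i'-1,i'\notin U$.

**Claim 1: $\rho\le(w-1)^{-|J|/2}$.** Choose $J'\subseteq J$ with $|J'|\ge|J|/2$ that contains no two partners. Fix the entries of a tuple of $\Omega$ outside $J'$. There are at least $(w-1)^{|J'|}$ completions in $\Omega$.

Suppose two distinct completions $a,a'$ lie in the class. Each vertex on their two paths occurs at only one index, because the entry at the partner of an index $i\in J'$ is fixed and differs from both $a_i$ and $a'_i$. An $s$–$t$ path in the splice must therefore use the positions $0,\dots,L$ in order. But at an index $i\in J'$ with $a_i\ne a'_i$, the edges at positions $i-1$ and $i$ do not meet. This contradicts (P2), so at most one completion lies in the class.

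**Claim 2: $\rho\le(2/3)^c$.** Sample a tuple as follows. First choose the entries outside the crossing pairs uniformly, subject to partners differing. Next, for each crossing pair, choose a uniform triple $(z,p,q)$ of distinct vertices of its layer. Finally choose uniformly one of the $3^c$ pairs $(A,B)$ of disjoint sets of crossing pairs. For a crossing pair $(i,i')$, set $a_i=z$ if the pair is in $A$, and $a_i=p$ otherwise. Set $a_{i'}=z$ if it is in $B$, and $a_{i'}=q$ otherwise. The result is uniform on $\Omega$.

Condition on the first two steps. The splice of the tuples for $(A,B)$ and $(A',B')$ is the walk defined in the same way by $(A,B')$. If $|A\cap B'|=1$, this walk visits exactly one vertex twice. Its edges form a simple $s$–$t$ path with a cycle attached at one vertex, contradicting (P2). By unique disjointness, at most $2^c$ of the $3^c$ tuples lie in the class.

**Claim 3: $c\ge hn/3-6|J|$.** Call a vertex $v$ of $H$ *inner* if the positions $6v-6,\dots,6v$ all lie in $U$, *outer* if none does, and *mixed* otherwise. Each mixed vertex owns an index in $J$. The size bounds on $U$ and its complement show that at least $n/3$ vertices are not outer, and at least $n/3$ are not inner. Hence at least $h(n/3-|J|)$ edges leave the set of inner vertices. At most $3|J|$ of them end at mixed vertices, and each of the others gives a crossing pair.

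**Counting.** Take the geometric mean of Claims 1 and 2, and apply Claim 3:

$$\rho\le(2/3)^{hn/6}\,\eta^{|J|},\qquad\text{where }\eta=(3/2)^3(w-1)^{-1/4}.$$

The set $U$ is determined by $J$ and by whether $0\in U$. Since the classes cover $\Omega$,

$$1\le2\,|C|\,\big((2/3)^{h/6}(1+\eta)^6\big)^n .$$

Choose $w$ so large that $(2/3)^{h/6}(1+\eta)^6<1$. Then $|C|=2^{\Omega(n)}$. ∎

### A.3 Proof of Proposition 3

**A Boolean circuit.** Let $C$ compute $\mathrm{Path}_G$ over an idempotent, non-absorptive semiring, and choose $b=1+a\ne1$. Then $b^j\sqsupseteq b\sqsupseteq1$ for all $j\ge1$, and no element above $b$ is 0 or 1.

Mark an edge $e^*$. Given a set $S$ of edges, assign 0 to the edges outside $S$, $b$ to $e^*$ if it is in $S$, and 1 to the rest. Any $F\in\mathbb N[X]$ then takes a value outside $\{0,1\}$ exactly when $x_{e^*}$ occurs in $F|_S$. For the polynomial produced by $C$, this occurrence is therefore equivalent to the existence of a simple $s$–$t$ path through $e^*$ in $S$.

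For each gate, keep a bit $P$ saying that its restriction to $S$ is nonzero, and a bit $O$ saying that $x_{e^*}$ occurs in that restriction. At a sum, take the disjunction of each bit. At a product, take $P_1\wedge P_2$ and $(O_1\wedge P_2)\vee(P_1\wedge O_2)$. This gives a monotone Boolean circuit of size $O(|C|)$ deciding whether $S$ contains a simple $s$–$t$ path through $e^*$.

**Encoding cliques.** Let $\Gamma$ be an undirected graph on $\{1,\dots,n\}$. Build an acyclic graph $G_0$ from $s_0$ to $t_0$ with $k$ stages in series. Stage $i$ has $n$ parallel branches $(i,v)$. Branch $(i,v)$ is a series of segments $(i,v,j,u)$, one for each stage $j\ne i$ and vertex $u$ of $\Gamma$.

Each segment is a path of three edges whose middle edge is *special*. The special edges of $(i,v,j,u)$ and $(j,u,i,v)$ form a *pair*. If $u\ne v$, the segment also has a bypass edge joining its ends, which is present exactly when $uv$ is an edge of $\Gamma$.

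An $s_0$–$t_0$ path selects one vertex of $\Gamma$ per stage. It can use at most one edge from each pair exactly when the selected vertices form a $k$-clique.

**Enforcing the pairs.** List the pairs as $\{y_i^0\to z_i^0,\ y_i^1\to z_i^1\}$ for $1\le i\le m$. Add vertices $q_0,\dots,q_m$, $p_0,\dots,p_m$ and $w_i^0,w_i^1$. For $c\in\{0,1\}$, add the paths

$$q_{i-1}\to w_i^c\to y_i^c\to q_i,\qquad p_i\to z_i^c\to w_i^{1-c}\to p_{i-1}. \tag{5}$$

Add $q_m\to s_0$ and the marked edge $e^*=(t_0,p_m)$, and set $s=q_0$ and $t=p_0$. We claim that there is a simple $s$–$t$ path through $e^*$ exactly when $G_0$ has an $s_0$–$t_0$ path using at most one edge from each pair.

Given such a path in $G_0$, choose an unused edge $y_i^c\to z_i^c$ in each pair. The path visits neither of its endpoints. The corresponding paths (5) extend it to a simple $s$–$t$ path through $e^*$.

Conversely, split a simple $s$–$t$ path at $e^*$ into vertex-disjoint parts $\pi_1$ and $\pi_2$. Follow $\pi_1$ forwards from $q_0$, and $\pi_2$ backwards from $p_0$. Suppose they have reached $q_{i-1}$ and $p_{i-1}$. Disjointness forces the following steps.

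1. The part $\pi_1$ moves to some $w_i^c$, so $\pi_2$ comes from $w_i^{1-c}$.
2. The successors of $w_i^c$ are $p_{i-1}$ and $y_i^c$, so $\pi_1$ moves to $y_i^c$. The predecessors of $w_i^{1-c}$ are $q_{i-1}$ and $z_i^c$, so $\pi_2$ comes from $z_i^c$.
3. The successors of $y_i^c$ are $z_i^c$ and $q_i$, so $\pi_1$ moves to $q_i$. The predecessors of $z_i^c$ are $y_i^c$ and $p_i$, so $\pi_2$ comes from $p_i$.

After $m$ rounds, all added vertices have been used, as have the endpoints of one edge in each pair. The rest of $\pi_1$ is the required path in $G_0$.

**The bound.** Let $G$ be the graph with all bypass edges present, so that $|G|=O(k^2n^2)$. We have obtained a monotone circuit of size $O(|C|)$ for $k$-clique. For $k=\lfloor\frac14(n/\log n)^{2/3}\rfloor$, such circuits have size $2^{\Omega((n/\log n)^{1/3})}$ (Alon and Boppana 1987). Since $|G|=O(n^{10/3})$, the proposition follows. ∎

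### A.4 Proof of Proposition 4

Use the rules

$$V(y)\wedge \mathit{Add}(x,y)\to V(x),\qquad V(y)\wedge V(z)\wedge \mathit{Mul}(x,y,z)\to V(x).$$

Let $D_m$ contain all facts over these predicates and $m$ constants, which we call nodes. An annotation in $\mathbb Z/p$ assigns to each node $u$ an arbitrary quadratic expression

$$u:=\lambda(V(u))+\sum_v\lambda(\mathit{Add}(u,v))\,v+\sum_{v,v'}\lambda(\mathit{Mul}(u,v,v'))\,vv'.$$

For a set $A$ of nodes, let $\mathrm{val}(u,A)=0$ if $u\in A$. Otherwise, let it be the expression of $u$ with each node $v$ replaced by $\mathrm{val}(v,A\cup\{u\})$. This is the sum over the non-recursive trees of $V(u)$ that avoid $V(v)$ for all $v\in A$. In particular, $\mathrm{val}(u,\emptyset)$ is the $\mathcal P^{\rm NRT}$-provenance of $V(u)$.

Let $Q_1z_1\dots Q_nz_n\,\varphi$ be a quantified Boolean formula, with $\varphi$ built from $\wedge$ and $\neg$. For $1\le i\le n$, introduce nodes

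$$t_i:=1+q_{i+1},\qquad f_i:=1+q_{i+1},\qquad q_i:=\begin{cases}(t_i-1)(f_i-1)&\text{if }Q_i=\forall,\\ 1-(2-t_i)(2-f_i)&\text{if }Q_i=\exists.\end{cases}$$

Introduce a node for each occurrence of a subformula of $\varphi$, with $q_{n+1}$ for $\varphi$ itself. Use the expression $vv'$ for a conjunction, $1-v$ for a negation, and $f_i$ for the variable $z_i$.

When the recursion from $q_1$ first reaches $q_{n+1}$ on a branch, $A$ consists of $q_1,\dots,q_n$ and exactly one of $t_i,f_i$ for each $i$. Read $t_i\in A$ as "$z_i$ is true". A subsequent call to $f_i$ returns 0 if $f_i\in A$. Otherwise it returns 1, because $q_{i+1}$ is by then forbidden. Hence $\mathrm{val}(q_{n+1},A)$ is the truth value of $\varphi$. By downward induction on $i$, $\mathrm{val}(q_1,\emptyset)$ is the truth value of the quantified formula.

The number of nodes is linear in the formula, and $D_m$ depends only on $m$. Evaluating polynomial-size circuits for the databases $D_m$ modulo $p$ thus places a PSPACE-complete problem in P/poly.

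For the converse, fix any program. Over $\mathbb Z/2$, $\mathcal P^{\rm NRT}$ can be evaluated in polynomial space by a recursion of depth at most $N$ that stores the current ancestors. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, it has Boolean circuits of polynomial size. These translate into circuits over $\mathbb Z/2$ using $xy$ for conjunction and $1+x$ for negation. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Part (a).* Over an absorptive semiring, use $Y_N(\alpha)$. It includes every non-recursive tree, and every other tree is absorbed by a shortening of itself. Over a one-or-many semiring, use Proposition 1. Both recurrences give circuits in polynomial time. If $\alpha\notin I$, output 0.

*Part (b).* Let a circuit compute $\mathrm{Path}_G$ over $\mathbb K$ and produce $F$.

First suppose that $2\ne1$ and that no identity $x^{r+1}=x$ holds. By antisymmetry, positive integers are nonzero in $\mathbb K$, and integers $\ge2$ differ from 1. We show that $F$ is faithful, so that Proposition 2 applies.

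Let $S$ be the support of a monomial of $F$. Assign 1 to the edges in $S$ and 0 to the others. Then $F\sqsupseteq1$, so $\mathrm{Path}_G\neq0$ and $S$ contains a simple $s$–$t$ path. Suppose it contains only one, $\pi$, and that $e\in S\setminus\pi$. Change the value of $e$ to some $b=1+a\ne1$. Then $1=\mathrm{Path}_G=F\sqsupseteq b\sqsupseteq1$, a contradiction. This proves (P2).

For a simple $s$–$t$ path $\pi$, the polynomial $F|_\pi$ takes the value 1 when all its variables are 1. It is therefore a single monomial with coefficient 1, and its support is $\pi$ by (P2). If an edge has exponent $j$ in it, setting the other edges to 1 shows that $x^j=x$ on $\mathbb K$. Hence $j=1$, which proves (P1).

Now suppose that $2=1$ or that some identity $x^{r+1}=x$ holds. Then $2=4$, in the latter case because $2\sqsubseteq4\sqsubseteq2^{r+1}=2$. So $x\mapsto2x$ is a homomorphism onto an idempotent semiring $2\mathbb K$ with unit 2. If $2\mathbb K$ were absorptive, then $2\sqsubseteq2+x\sqsubseteq2+2x=2$ for all $x$. This would make $\mathbb K$ absorptive (if $2=1$) or one-or-many, contrary to assumption. Thus Proposition 3 applies to $2\mathbb K$.

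*Part (c).* Suppose that $k=k+1$ in $\mathbb K$ for some integer $k$. If $x+u=y$ and $y+v=x$, then

$$x=x+ku+kv=x+(k+1)u+kv=y.$$

So $\mathbb K$ would be naturally ordered. Consequently the sequence $0,1,2,\dots$ in $\mathbb K$ is either injective, or eventually periodic with least period $q\ge2$. In both cases the subsemiring it forms maps onto some $\mathbb Z/p$ (take a prime $p\mid q$ in the second case). Proposition 4 applies. ∎

*Proof of Corollary 1.* Polynomials that are equal in $\mathbb N^\infty[[X]]$, $\mathbb N[X]$ or $\mathbb B[X]$ have the same monomials. The produced polynomial is therefore faithful, and Proposition 2 applies. The matching upper bound was noted after Theorem 1.

Polynomials that are equal in $\mathrm{Trio}(X)$ or $\mathrm{Why}(X)$ have the same family of supports. They thus agree on the semiring $\{0<1<b\}$ with maximum as addition and $b^2=b$. This semiring is idempotent and not absorptive, so Proposition 3 applies. ∎

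## B Proofs for Section 4

### B.1 Proof of Proposition 5

Consider a branch of a tree of positive weight. The nodes above its first recursive predicate (all its nodes, if there is none) have distinct predicates, so there are at most $N$ of them. The subtree at the first recursive predicate has positive weight, hence height at most $4N^2$. So (2) is a polynomial in $\mathbb N[X]$. This gives both versions of Any Semiring and of Commutation with Homomorphisms.

By induction, every non-recursive tree has weight at least 1. Hence $\mathcal P^{\rm NRT}\sqsubseteq\mathcal P^f$, and (2) is nonzero exactly when $\alpha$ is entailed. So $\mathcal P^f$ is a provenance semantics. Over an absorptive semiring, positive weights equal 1 and recursive trees are absorbed by their shortenings, so $\mathcal P^f=\mathcal P^{\rm NRT}$.

Weights do not depend on the database. Restricting (2) to $S\subseteq D$ therefore gives the polynomial for $S$, which proves Deletion. That restriction is nonzero exactly when $S$ entails $\alpha$, which proves Boolean Compatibility. The trees over two disjoint databases form disjoint families of trees over their union, which proves Insertion.

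A leaf has weight 1, which gives Self and Parsimony. Every monomial of (2) comes from a tree of $\alpha$, so it contains every necessary fact and no non-usable fact. This gives Necessary Facts and Non-Usable Facts.

If no predicate is recursive, all trees are non-recursive and have weight 1. This gives equality with $\mathcal P^{\rm NRT}$ on such programs, and Algebra Consistency.

Finally, a fresh predicate $\mathsf{goal}$ is not recursive. Adding its rules changes neither the trees of other facts nor their weights. A tree of $\mathsf{goal}$ consists of one added rule and a tree for each body fact, and both its weight and its monomial are products over those trees. Distributivity gives Joint and Alternative Use, and its two special cases. ∎

### B.2 Proof of Proposition 6

Fix $\ell$ and its automaton. Let $W^\ell_j(\beta,q)$ be the sum, over the trees $\tau$ of $\beta$ of height exactly $j$, of $\Lambda(\tau)$ times the number of runs on the spine of $\tau$ from an initial state to $q$.

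Then $W^\ell_1(\beta,q)$ has one copy of $x_\beta$ for each transition on $\beta$ from an initial state to $q$. For larger heights, classify trees by their root instance and by the leftmost child $i$ of maximum height:

$$W^\ell_{j+1}(\beta,q)=\sum_{q'\xrightarrow{\beta}q}\ \sum_{\beta_1\dots\beta_m\Rightarrow\beta}\ \sum_{i=1}^m W^\ell_j(\beta_i,q')\prod_{k<i}Y_{j-1}(\beta_k)\prod_{k>i}Y_j(\beta_k).$$

Let $F_\beta$ be the polynomial (2) for $\beta$. If the predicate of $\beta$ is recursive, then

$$F_\beta=\sum_{\ell\le4N^2}\ \sum_{q\text{ final}}W^\ell_\ell(\beta,q).$$

Otherwise $F_\beta=x_\beta+\sum_{\beta_1\dots\beta_m\Rightarrow\beta}\prod_iF_{\beta_i}$, and these remaining equations have no cyclic dependencies. Together the equations form a circuit that can be written down in time polynomial in $|D|$ and $Q$. ∎

### B.3 Proof of Theorem 2

By Propositions 5 and 6, it suffices to check that both maps are filters and to construct their automata. The comparisons with $\mathcal P^{\rm AT}$ then follow because every positive weight equals 1 in the semirings concerned.

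*Part (a).* Let $|u|=\ell$ and $k=\lceil\sqrt\ell\,\rceil$, so that $\ell>(k-1)^2$. Every sequence of more than $(k-1)^2$ distinct elements has a strictly monotone subsequence of length $k$ (Erdős and Szekeres 1935). Conversely, a word with such a subsequence has at least $\sqrt\ell$ distinct letters. Single letters have value 1. So $\mathrm{ms}$ is a filter.

The automaton first chooses a direction, with only one choice if $\ell=1$. It stores the number of letters selected so far and the last of them. Each letter is either skipped or, if it strictly continues the chosen direction, selected. The automaton accepts when exactly $k$ letters have been selected. It has $O(N\ell)$ states and exactly $\mathrm{ms}(u)$ accepting runs.

*Part (b).* By induction on $d$, every word of $4^d$ distinct letters lies in $M_d$. Every word in $M_d$ has at least $2^d$ distinct letters, because $u_1$ and $u_2$ have no letter in common. Since $|u|<4^{d+1}$ for $d=\lfloor\log_4|u|\rfloor$, the map $\mathrm{sp}$ is a filter.

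We construct an automaton for $M_d$ by induction, the case $d=0$ being trivial. It guesses $\theta$ and $a$ at the start. It stores the current position, the number of low letters read in the current half, and whether $\theta$ has occurred. These data determine which letters belong to $u_1$ and $u_2$. It runs the automaton for $M_{d-1}$ on $u_1$ and then on $u_2$, so only one state of that automaton is stored at a time. It accepts if both runs accept, $\theta$ has occurred, and the two halves contain $a$ and $2q-a$ low letters.

The correct guesses are unique. Hence each word of $M_d$ has exactly one accepting run, and other words have none. The number of states satisfies $Q_d\le O(N\,4^{3d})\,Q_{d-1}$. Since $4^d\le4N^2$, we get $Q_d=N^{O(\log N)}$. Ignoring the letters after the prefix of length $4^d$ gives the automaton required by Proposition 6. ∎
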